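# A PACK for the Price of One: A Universal Parameter-Free Gradient Method with Minimax-Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce PACK (Proposals Averaged, Credit Kept), a deterministic first-order method that is given only a starting point. After $T$ oracle calls on an unconstrained convex problem with a solution within distance $D$, its error is at most $(1+o(1))\,GD/\sqrt T$ if the objective is $G$-Lipschitz, and at most $(1+o(1))\,LD^2/T^2$ if it is $L$-smooth. Both bounds are minimax optimal, *including their leading constants*, even among methods that know the function class, its parameters and $T$. An earlier method that attains both constants needs an exact three-dimensional minimization at every step. PACK instead lets many differently tuned methods share one gradient per round. It also handles constraints and Hölder smoothness, and competes with the best of finitely many preconditioners at the same leading constants.

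## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{OPT}$$

with $f:\mathbb R^d\to\mathbb R$ convex and $\mathcal X\subseteq\mathbb R^d$ closed, convex and possibly unbounded. Let $x_*$ be a solution and write $f_*=f(x_*)$. We start from $x_0\in\mathcal X$, and $D>0$ denotes any upper bound on $\|x_0-x_*\|$. An oracle call at $x$ returns $f(x)$ and a subgradient $\nabla f(x)$.

We call $f$ *$G$-Lipschitz* if $\|\nabla f(x)\|\le G$ on $\mathcal X$, and *$L$-smooth* if $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$. A method is *universal* if it handles both classes without being told which one applies. It is *parameter-free* if it needs none of $G$, $L$ and $D$.

Khaled, Mishchenko and Jin (2023) proved that their method DoWG has both properties. On a domain of diameter $\bar D$, with initial distance estimate $r_\epsilon$, their main theorems give the errors

$$\mathcal O\Big(\frac{G\bar D}{\sqrt T}\log\frac{e\bar D}{r_\epsilon}\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{L\bar D^2}{T}\log\frac{e\bar D}{r_\epsilon}\Big).$$

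Later work replaced the diameter by the initial distance, added acceleration and removed the logarithms (Kreisler et al., 2024; Ren et al., 2025; Jiang et al., 2026). The best of these guarantees are optimal up to constant factors.

Universality always costs at most a constant factor, since one can alternate between a smooth and a nonsmooth solver. The exact minimax error is known for each class, so we can ask a sharper question:

> Can one method, with no tuning and no search subroutine, asymptotically match the minimax error of both classes?

**Our contributions.** We show that it can. **PACK attains the minimax leading constants of the Lipschitz and smooth classes simultaneously, with every oracle call counted and without knowing the horizon** (Theorems 2 and 3). To our knowledge, this was not known even for the smooth class alone when $L$ is unknown.

On constrained smooth problems, PACK has the constant $2$ of the classical tuned accelerated bound. It also has the optimal order for every Hölder exponent (Theorem 4), and it extends to an unknown choice among $K$ preconditioners (Theorem 5).

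| Algorithm | Parameter-free | No line or subspace search | Lipschitz | Smooth |
|---|---|---|---|---|
| Tuned subgradient method | ✗ | ✓ | $1$ | – |
| OGM (Kim and Fessler, 2016) | ✗ | ✓ | – | $1$ |
| Subspace search (Drori and Taylor, 2020) | ✓ | ✗ | $1^{(*)}$ | $1^{(*)}$ |
| DoWG (Khaled et al., 2023) | ✓ | ✓ | $\mathcal O(\log)$ | $\mathcal O(T\log)$ |
| AGDA (Ren et al., 2025) | ✓ | ✗ | $\mathcal O(\log^2)$ | $\mathcal O(\log^2)$ |
| A-BLW (Jiang et al., 2026) | ✓ | guess-and-check | $\mathcal O(1)$ | $\mathcal O(1)$ |
| **PACK (this paper)** | ✓ | ✓ | $1+o(1)$ | $1+o(1)$ |

*Table 1: Guaranteed error divided by the minimax error of Theorem 1. "log" is the logarithm of a distance ratio, and for DoWG the diameter replaces $D$. (∗) Counts an exact three-dimensional minimization as one step.*

## 2 Related Work

**Parameter-free methods.** Carmon and Hinder (2022) adapt to the distance by bisection. DoG (Ivgi et al., 2023), D-Adaptation (Defazio and Mishchenko, 2023), DoWG and DADA (Moshtaghifar et al., 2025) estimate it along the trajectory. U-DoG (Kreisler et al., 2024) and AGDA (Ren et al., 2025) add acceleration, at a logarithmic cost.

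**Universal methods.** Nesterov (2015) and Lan (2015) obtain the optimal order across Hölder classes. The bundle-level method of Jiang et al. (2026) does so without a target accuracy. It also adapts to growth conditions, which we do not study.

**Exact constants.** The optimized gradient method (OGM) is due to Drori and Teboulle (2014) and Kim and Fessler (2016). Park and Ryu (2024) design a relative of OGM that permits backtracking. Zoll and Grimmer (2026) extend it to a universal method of optimal order.

The closest work to ours is that of Drori and Taylor (2020). Their universal method is exactly optimal on both classes, given an exact three-dimensional search per iteration. We use their observation that the optimal proofs survive a change of query point, provided the gradient is orthogonal to the change. Our contribution is to dispense with the search that enforces this orthogonality.

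**Aggregation in online learning.** MetaGrad (van Erven and Koolen, 2016) runs a grid of learners on one shared gradient, taken at a weighted average of their proposals. PACK has the same architecture. Its weights follow the Prod rule (Cesa-Bianchi et al., 2007) with individual learning rates (Gaillard et al., 2014). The additional ingredient is a rule that lets each member skip unfavorable gradients and take extra credit for favorable ones. The skipping resembles the conservative updates of the perceptron.

**Adapting to the norm.** Foster et al. (2017) and Cutkosky (2019a) compete with several norms in online learning, up to logarithmic factors. The preprint *The Radiant Dissent of Gradient Descent Methods* (2026) studies accelerated adaptation to finitely many norms. Our interest in Theorem 5 is the leading constant.

## 3 Algorithms and theory

We first recall what tuned methods can achieve. We then define PACK and state its guarantees. Throughout, $C$ and the constants hidden by $\mathcal O$ are absolute unless stated otherwise.

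### 3.1 Baselines: the optimal tuned methods

**Theorem 1 (Known minimax errors).** *Let $\mathcal X=\mathbb R^d$, with $d$ sufficiently large relative to $T$. Consider the least worst-case error of a deterministic method making $T$ oracle calls, over convex $f$ with $\|x_0-x_*\|\le D$.*

- *(Drori and Teboulle, 2016) For $G$-Lipschitz functions it equals $GD/\sqrt{T+1}$.*
- *(Kim and Fessler, 2016; Drori, 2017) For $L$-smooth functions it equals $\omega_T LD^2/T^2$, where $\omega_T$ depends only on $T$ and tends to $1$.*

We use this theorem only as a benchmark.

The tuned methods we need fit one template. Let $\Pi$ be the projection onto $\mathcal X$. At step $k\ge1$, the method sets $A_k=A_{k-1}+a_k$ and computes a *proposal* $p_k$:

$$\hat z_k=\Pi(z_{k-1}-b_kg_{k-1}),\qquad p_k=\frac{A_{k-1}u_{k-1}+a_k\hat z_k}{A_k}. \tag{1}$$

It then receives a point $u_k\in\mathcal X$ together with $g_k=\nabla f(u_k)$, and sets

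$$z_k=\Pi(z_{k-1}-a_kg_k). \tag{2}$$

Initially $g_0=\nabla f(u_0)$. A method running alone would take $u_k=p_k$, but we allow any $u_k\in\mathcal X$.

A *member* is an instance of this template. It is specified by a type, a guess $c$ for $G$ or $L$, a guess $R$ for $D$, and a horizon $n$. The scale $\sigma$ in the table is used in Section 3.2.

| Type | $u_0=z_0$ | $A_0$ | $a_k$ | $b_k$ | $\sigma$ | Report after $m$ steps |
|---|---|---|---|---|---|---|
| N | $x_0$ | $0$ | $\frac{R}{c\sqrt n}$ | $0$ | $\frac{R^2}{2n}$ | $u_m$ |
| O | $x_0$ | $0$ | $\frac kc$ | $\frac{k-1}{2c}$ | $\frac{R^2}{n}$ | $u_m-g_m/c$ |
| P | $\Pi\big(x_0-\frac{\nabla f(x_0)}c\big)$ | $\frac1c$ | $\sqrt{A_{k-1}/c}$ | $a_k$ | $\frac{R^2}{n}$ | $u_m$ |

With $u_k=p_k$, these are versions of known methods:

- Type N is an averaged subgradient method (Nesterov and Shikhman, 2015; Drori and Taylor, 2020).
- Type O is OGM with simplified weights (Park et al., 2023). We use it only when $\mathcal X=\mathbb R^d$.
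- Type P is projected acceleration by optimistic online-to-batch conversion (Cutkosky, 2019b; Joulani et al., 2020).

### 3.2 PACK

PACK runs members in *cohorts* indexed by $h=2,3,\dots$. Define the grid

$$\mathcal G_h=\{2^{i/h}: i\in\mathbb Z,\ |i|\le h^2\}.$$

Cohort $h$ contains one member for each type and each pair $(c,R)\in\mathcal G_h^2$, all with horizon $n=h^9$. It has at most $3(2h^2+1)^2\le16h^4$ members.

For a member $j$ whose next step is its $k$-th, write $P_j=p_k$ and $\alpha_j=A_k/\sigma$. Its cohort and horizon are $h_j$ and $n_j$.

---

**Algorithm 1: PACK (Proposals Averaged, Credit Kept)**

**Input:** $x_0\in\mathcal X$. Call the oracle at $x_0$.

**For** rounds $t=1,2,\dots$:

1. If $t=(h-1)^8$ for an integer $h\ge2$, activate cohort $h$. Give each new member credit $S_j=0$, weight $W_j=h^{-6}$ and rate $\eta_j=h\log h/n_j$.
2. Call the oracle at
$$x_t=\frac{\sum_j\eta_jW_j\alpha_jP_j}{\sum_j\eta_jW_j\alpha_j},$$
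where the sums run over active members. If there are none, take $x_t=x_0$.
3. For each active member, compute
$$\theta_j=\max\{0,\ 1+\alpha_j\langle\nabla f(x_t),P_j-x_t\rangle\}.$$
If $\theta_j>0$, the member completes its next step with $u_k=x_t$ and adds $\theta_j$ to $S_j$. Otherwise it skips this gradient.
4. Call the round *calm* if $\eta_j\theta_j\le1/h_j$ for every active $j$. In calm rounds only, update each active weight by $W_j\leftarrow W_j\big(1+\eta_j(1-\theta_j)\big)$.
5. Retire every active member with $S_j\ge n_j$, and evaluate $f$ at its report.

**Output after $T$ oracle calls:** the best point $\bar x_T$ among $x_0$ and the reports evaluated so far.

---

The count $T$ includes the calls that initialize type P members and those that evaluate reports. Function values are used only to select $\bar x_T$.

The analysis has two parts.

1. A correctly tuned member with $n$ units of credit has essentially the guarantee of $n$ steps taken alone, however many gradients it skipped.
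2. The weighted average of the scores $\theta_j$ is at least one in every round, and no score is negative. Consequently, *every* member collects its $n$ units within $n+o(n)$ oracle calls.

We measure the scale of the unknown parameters by

$$\ell(a,b)=1+|\log_2a|+|\log_2b|.$$

**Nonsmooth analysis.** Our first result covers Lipschitz objectives on any closed convex domain.

**Theorem 2 (PACK, Lipschitz $f$).** *Let $f$ be convex and $G$-Lipschitz. For every $T\ge C\,\ell(G,D)^9$,*

$$f(\bar x_T)-f_*\le\big(1+CT^{-1/9}\big)\frac{GD}{\sqrt T}.$$

**Smooth analysis.** The same algorithm accelerates on smooth objectives.

**Theorem 3 (PACK, smooth $f$).** *Let $f$ be convex and $L$-smooth, and let $T\ge C\,\ell(L,D)^9$. If $\mathcal X=\mathbb R^d$, then*

$$f(\bar x_T)-f_*\le\big(1+CT^{-1/9}\big)\frac{LD^2}{T^2}.$$

*For an arbitrary closed convex $\mathcal X$, the bound holds with $2+CT^{-1/9}$ in place of $1+CT^{-1/9}$.*

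**Discussion of convergence rates.** The correction terms and the thresholds on $T$ are uniform over each function class and independent of $d$. By Theorem 1, the worst-case error of PACK on $\mathbb R^d$, divided by the minimax error, therefore tends to one on both classes. No deterministic method, tuned or not, has a smaller limit on either.

**Comparison with DoWG.** Theorems 2 and 3 remove the multiplicative logarithm and the bounded domain, and improve the smooth rate from $1/T$ to $1/T^2$. The smooth analysis of DoWG also uses $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$, which forces $\nabla f(x_*)=0$. The constrained part of Theorem 3 has no such requirement.

**Universality.** The intermediate smoothness classes need no change to the algorithm.

**Theorem 4 (PACK, Hölder-smooth $f$).** *Let $f$ be convex, with $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ on $\mathbb R^d$ for some $M>0$ and $\nu\in[0,1]$. For every $T\ge C\,\ell(M,D)^9$,*

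$$f(\bar x_T)-f_*\le\big(5+CT^{-1/9}\big)\frac{MD^{1+\nu}}{T^{(1+3\nu)/2}}.$$

## 4 Limitations

These results concern asymptotic oracle complexity, and we report no experiments. Round $t$ updates $\mathcal O(t^{5/8})$ members, so PACK needs much more arithmetic and memory than DoWG. Its guarantees begin only after a polylogarithmic number of calls, and we have not optimized that threshold or the exponent $1/9$. We do not claim that the constant $2$ for constrained smooth problems or the constant $5$ in Theorem 4 is optimal.

# Supplementary material

## 5 Algorithm-independent results

We record two standard facts. Write

$$B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$

Following Devolder et al. (2014), we consider the condition

$$B(x,y)\le\frac c2\|x-y\|^2+\delta\qquad\text{for all }x,y\in\mathbb R^d, \tag{3}$$

where $c>0$ and $\delta\ge0$. An $L$-smooth function satisfies (3) with $\delta=0$ and any $c\ge L$.

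**Fact 1.** *Under (3), $B(x,y)\ge\frac1{2c}\|\nabla f(x)-\nabla f(y)\|^2-\delta$.*

*Proof.* Let $v=\nabla f(x)-\nabla f(y)$ and $w=x-v/c$. Then

$$0\le B(w,y)=B(x,y)+\langle v,w-x\rangle+B(w,x)\le B(x,y)-\frac{\|v\|^2}{2c}+\delta.\qquad\blacksquare$$

**Fact 2.** *If $w=\Pi(z-v)$ and $u\in\mathcal X$, then*

$$\langle v,w-u\rangle\le\tfrac12\big(\|z-u\|^2-\|w-u\|^2-\|w-z\|^2\big).$$

*Proof.* Optimality of the projection gives $\langle v,w-u\rangle\le\langle z-w,w-u\rangle$. The last inner product equals the stated right-hand side. ∎

## 6 Proofs for PACK

The first three lemmas use neither smoothness nor Lipschitz continuity. We begin by bounding the time at which a cohort finishes.

**Lemma 1.** *There is an absolute constant $C_0$ such that every member of cohort $h$ retires, and has its report evaluated, within the first $h^9+C_0h^8$ oracle calls.*

*Proof.* **Total weight.** In a calm round $\eta_j\theta_j\le1/2$, so the weights stay positive. By induction, all proposals and queries lie in $\mathcal X$. The definitions of $\theta_j$ and $x_t$ give

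$$\sum_j\eta_jW_j(1-\theta_j)\le\Big\langle\nabla f(x_t),\sum_j\eta_jW_j\alpha_j(x_t-P_j)\Big\rangle=0.$$

Thus an update never increases the total weight, where retired members keep their final weights. Every weight is therefore at most

$$\sum_{h\ge2}16h^4\cdot h^{-6}\le16. \tag{4}$$

**Calm rounds.** Fix a member of cohort $h$, with horizon $n=h^9$ and rate $\eta=h\log h/n\le1/h$. Suppose that it is still active at the end of round $t$, and has been active in $\tau$ calm rounds.

We use $1+\eta(1-\theta)\ge(1+\eta)(1-\eta\theta)$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. In each calm round these give

$$\log\big(1+\eta(1-\theta)\big)\ge\eta\Big(1-\frac1h\Big)-\eta\theta\Big(1+\frac1h\Big).$$

The member's scores are nonnegative and sum to less than $n$, so their sum over calm rounds is also less than $n$. Summing and applying (4),

$$\eta\Big[\Big(1-\frac1h\Big)\tau-\Big(1+\frac1h\Big)n\Big]\le\log(16h^6)\le10\log h.$$

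Since $10\log h/\eta=10n/h$, we obtain

$$\tau\le\frac{h+11}{h-1}\,n\le h^9+24h^8. \tag{5}$$

**Other rounds and extra calls.** If a round is not calm, some member $j$ gains more than $n_j/(h_j^2\log h_j)$ credit in it. A given member can do this at most $h_j^2\log h_j+1$ times. Each member also causes at most two oracle calls outside step 2.

During the first $t$ rounds, the number of non-calm rounds plus the number of these extra calls is therefore at most

$$Q(t)=\sum_{2\le i\le t^{1/8}+1}16i^4(i^2\log i+3)=\mathcal O\big(t^{7/8}\log(2t)\big)=\mathcal O(t^{8/9}). \tag{6}$$

**Conclusion.** Our member was activated before round $h^8$. By (5) and (6),

$$t\le h^8+\tau+Q(t)\le h^9+25h^8+\mathcal O(t^{8/9}).$$

This first implies $t=\mathcal O(h^9)$. Substituting back gives $t\le h^9+\mathcal O(h^8)$. Hence the member retires in a round $t'\le h^9+\mathcal O(h^8)$. By the end of that round, at most $1+t'+Q(t')\le h^9+\mathcal O(h^8)$ calls have been made. ∎

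**Lemma 2.** *Let $\ell\ge1$ and $T\ge C\ell^9$, with $C$ sufficiently large. Some cohort $h$, with horizon $n=h^9$, has all its reports evaluated within $T$ calls and satisfies:*

*(a) $1\le T/n\le1+\mathcal O(T^{-1/9})$;*

*(b) for every $v>0$ with $|\log_2v|\le\ell+2\log_2T$, some $v'\in\mathcal G_h$ has $v\le v'\le(1+\mathcal O(T^{-1/9}))v$.*

*Proof.* Take the largest $h$ with $h^9+C_0h^8\le T$, which is at least $2$ for large $C$. Lemma 1 shows that its reports are evaluated in time. By maximality,

$$T<(h+1)^9+C_0(h+1)^8=h^9\big(1+\mathcal O(1/h)\big).$$

Thus $h=\Theta(T^{1/9})$, and (a) follows. For large $C$ we also have $h\ge\ell+2\log_2T$. The grid $\mathcal G_h$ spans $[2^{-h},2^h]$ with ratio $2^{1/h}=1+\mathcal O(1/h)$, which proves (b). ∎

From now on we fix one member and index its steps by $k$, so skipped rounds do not appear. Write

$$e_k=f(u_k)-f_*,\qquad d_k=\|z_k-x_*\|,\qquad r_k=A_k\langle g_k,u_k-p_k\rangle.$$

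The residual $r_k$ is the cost of receiving $u_k$ instead of $p_k$.

**Lemma 3.** *At every step,*

$$A_ke_k-A_{k-1}e_{k-1}=r_k+a_k\langle g_k,\hat z_k-x_*\rangle-A_{k-1}B(u_{k-1},u_k)-a_kB(x_*,u_k). \tag{7}$$

*If the member retires after $m$ steps, then $m\ge1$ and*

$$\sum_{k=1}^mr_k\le\sigma(m-n). \tag{8}$$

*Proof.* By the definition of $B$,

$$e_k-e_{k-1}=\langle g_k,u_k-u_{k-1}\rangle-B(u_{k-1},u_k),\qquad e_k=\langle g_k,u_k-x_*\rangle-B(x_*,u_k).$$

Multiply these by $A_{k-1}$ and $a_k$, respectively, and add. This yields (7), because (1) gives

$$A_ku_k-A_{k-1}u_{k-1}-a_kx_*=A_k(u_k-p_k)+a_k(\hat z_k-x_*).$$

Step $k$ earns exactly $1-r_k/\sigma$ credit, and skipped rounds earn none. At retirement, therefore, $m-\sum_kr_k/\sigma\ge n>0$. This proves the second claim. ∎

### 6.1 Smooth case

We follow the usual potential arguments while retaining the residuals. For types O and P we have $\sigma=R^2/n$, so (8) gives

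$$\frac{R^2}2+\sum_{k=1}^mr_k\le\frac{R^2}{2}\Big(\frac{2m}n-1\Big)\le\frac{R^2m^2}{2n^2}. \tag{9}$$

Because $A_m$ grows like $m^2$, the number $m$ of steps actually taken will cancel from the leading term.

**Lemma 4.** *Let $\mathcal X=\mathbb R^d$ and let $f$ be $L$-smooth. The report $y$ of a retired type O member with $c\ge L$ and $R\ge D$ satisfies $f(y)-f_*\le cR^2/n^2$.*

*Proof.* Here $A_k=k(k+1)/(2c)$ and $a_kb_k=A_{k-1}/c$. The projections are identities, so

$$a_k\langle g_k,\hat z_k-x_*\rangle=\frac{d_{k-1}^2-d_k^2}2+\frac{a_k^2}2\|g_k\|^2-\frac{A_{k-1}}c\langle g_k,g_{k-1}\rangle.$$

Since $\nabla f(x_*)=0$, Fact 1 gives

$$B(u_{k-1},u_k)\ge\frac{\|g_k-g_{k-1}\|^2}{2c},\qquad B(x_*,u_k)\ge\frac{\|g_k\|^2}{2c}.$$

Substitute these three relations into (7). The terms in $\langle g_k,g_{k-1}\rangle$ cancel. In terms of the potential

$$\Phi_k=A_k\Big(e_k-\frac{\|g_k\|^2}{2c}\Big)+\frac{d_k^2}2,$$

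the result is

$$\Phi_k-\Phi_{k-1}\le r_k+\Big(\frac{a_k^2}2-\frac{A_k}c\Big)\|g_k\|^2\le r_k.$$

Also $\Phi_0\le R^2/2$, and smoothness gives $f(y)\le f(u_m)-\|g_m\|^2/(2c)$. By (9),

$$A_m\big(f(y)-f_*\big)\le\Phi_m\le\frac{R^2m^2}{2n^2}.$$

Dividing by $A_m\ge m^2/(2c)$ completes the proof. ∎

**Lemma 5.** *Suppose that a type P member has $R\ge D$, and that (3) holds for its parameter $c$. If it retires after $m$ steps, then*

$$f(u_m)-f_*\le\Big(1+\sqrt{2/n}\Big)^2\,\frac{2cR^2}{n^2}+(m+1)\delta.$$

*Proof.* **Initialization.** Apply (3), then Fact 2 with $z=x_0$, $v=\nabla f(x_0)/c$ and $u=x_*$, and then convexity:

$$f(u_0)\le f(x_0)+\langle\nabla f(x_0),u_0-x_0\rangle+\frac c2\|u_0-x_0\|^2+\delta\le f_*+\frac c2(R^2-d_0^2)+\delta.$$

Since $A_0=1/c$, this says that $A_0e_0+d_0^2/2\le R^2/2+A_0\delta$.

**One step.** Two applications of Fact 2 and one of Young's inequality give

$$\begin{aligned}
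a_k\langle g_k,z_k-x_*\rangle&\le\tfrac12\big(d_{k-1}^2-d_k^2-\|z_k-z_{k-1}\|^2\big),\\
a_k\langle g_{k-1},\hat z_k-z_k\rangle&\le\tfrac12\big(\|z_k-z_{k-1}\|^2-\|\hat z_k-z_k\|^2\big),\\
a_k\langle g_k-g_{k-1},\hat z_k-z_k\rangle&\le\tfrac12a_k^2\|g_k-g_{k-1}\|^2+\tfrac12\|\hat z_k-z_k\|^2.
\end{aligned}$$

Add them, and use $a_k^2=A_{k-1}/c$ and Fact 1:

$$a_k\langle g_k,\hat z_k-x_*\rangle\le\frac{d_{k-1}^2-d_k^2}2+A_{k-1}\big(B(u_{k-1},u_k)+\delta\big).$$

Insert this into (7), drop the term $-a_kB(x_*,u_k)\le0$, and sum over $k$. Since $A_k$ is increasing,

$$A_me_m\le\frac{R^2}2+\sum_{k=1}^mr_k+(m+1)A_m\delta. \tag{10}$$

**Growth of $A_m$.** Put $s_k=2\sqrt{cA_k}$. Then $s_0=2$ and $s_k^2=s_{k-1}^2+2s_{k-1}$, so

$$s_{k-1}+1-s_k=\frac1{s_{k-1}+1+s_k}\le\frac1{2s_{k-1}+1}.$$

The right-hand side is at most $1/5$, which implies $s_{k-1}\ge k/2$. It is therefore also at most $1/(k+1)$. Summing,

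$$s_m\ge m+2-\log(m+1)\ge m+2-\sqrt m\ge\frac m{1+m^{-1/2}}.$$

If $m\le n/2$, the middle expression in (9) is nonpositive, and (10) gives $e_m\le(m+1)\delta$. Otherwise $m/s_m\le1+\sqrt{2/n}$. Then (9), (10) and $A_m=s_m^2/(4c)$ give the claim. ∎

*Proof of Theorem 3.* Take the cohort from Lemma 2 with $\ell=\ell(L,D)$, and round $L$ and $D$ up to grid values $c$ and $R$. Then

$$\frac{cR^2}{n^2}\le\big(1+\mathcal O(T^{-1/9})\big)\frac{LD^2}{T^2}.$$

The output $\bar x_T$ is at least as good as every report of this cohort. If $\mathcal X=\mathbb R^d$, apply Lemma 4 to the type O member with parameters $(c,R)$. For general $\mathcal X$, apply Lemma 5 with $\delta=0$ to the corresponding type P member. ∎

### 6.2 Nonsmooth case

*Proof of Theorem 2.* Take the cohort from Lemma 2 with $\ell=\ell(G,D)$. Round $G$ and $D$ up to grid values $c$ and $R$, and consider the corresponding type N member. It has $\hat z_k=z_{k-1}$ and $a_k=a=R/(c\sqrt n)$.

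Since the projection is nonexpansive and $\|g_k\|\le c$,

$$a\langle g_k,z_{k-1}-x_*\rangle\le\frac{d_{k-1}^2-d_k^2}2+\frac{R^2}{2n}.$$

Insert this into (7), drop both $B$ terms, and sum up to retirement. Using (8) with $\sigma=R^2/(2n)$,

$$ma\,e_m\le\frac{R^2}2+\frac{mR^2}{2n}+\frac{R^2}{2n}(m-n)=\frac{mR^2}n.$$

Therefore

$$f(\bar x_T)-f_*\le e_m\le\frac{cR}{\sqrt n}\le\big(1+\mathcal O(T^{-1/9})\big)\frac{GD}{\sqrt T}.\qquad\blacksquare$$

### 6.3 Hölder-smooth case

*Proof of Theorem 4.* We have $B(x,y)\le B(x,y)+B(y,x)\le M\|x-y\|^{1+\nu}$. Let $\rho=DT^{-3/2}$. Considering $s\ge\rho$ and $0\le s<\rho$ separately shows that

$$s^{1+\nu}\le\rho^{\nu-1}s^2+\rho^{1+\nu}.$$

Hence (3) holds with $\delta=M\rho^{1+\nu}$ and every $c\ge c_0=2M\rho^{\nu-1}$.

Since $|\log_2c_0|\le\ell(M,D)+\frac32\log_2T$, Lemma 2 lets us round $c_0$ and $D$ up to the grid. The corresponding type P member takes $m\le T-1$ steps. By Lemma 5,

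$$f(\bar x_T)-f_*\le\big(1+\mathcal O(T^{-1/9})\big)\frac{2c_0D^2}{T^2}+T\delta=\big(5+\mathcal O(T^{-1/9})\big)\frac{MD^{1+\nu}}{T^{(1+3\nu)/2}}.\qquad\blacksquare$$

## 7 Unknown preconditioner extension

Members interact only through the numbers $\langle\nabla f(x_t),P_j-x_t\rangle$, so they need not share a norm. Let $H_1,\dots,H_K$ be given positive definite matrices, and set $\|v\|_i=\sqrt{v^\top H_iv}$. Let $G_i$, $L_i$ and $D_i$ denote Lipschitz, smoothness and distance bounds in $\|\cdot\|_i$, with gradients measured in the dual norm.

Put $\kappa=\lceil K(1+\log K)\rceil$, and modify Algorithm 1 in two ways:

1. Each cohort has one copy of every member for each $i$. This copy uses $H_i^{-1}\nabla f$ in its initialization, steps and report, and projects in $\|\cdot\|_i$.
2. Cohort $h$ is activated at round $\kappa(h-1)^8$, with horizon $n=\kappa h^9$ and rate $\eta=h\log(Kh)/n$.

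**Theorem 5.** *For the modified algorithm, Theorems 2 and 3 hold simultaneously for every $i$, with $(G,L,D)$ replaced by $(G_i,L_i,D_i)$, the thresholds on $T$ multiplied by $\kappa$, and $CT^{-1/9}$ replaced by $C(\kappa/T)^{1/9}$.*

*Proof.* The inner product of $H_i^{-1}g$ and $v$ in geometry $i$ equals $\langle g,v\rangle$. Hence Lemmas 3–5 and the type N calculation hold in each geometry with the same residuals.

It remains to adapt Lemma 1. The weight bound (4) becomes $16K$. We still have $\eta\le1/h$, and $\log(16Kh^6)\le10\log(Kh)$. Thus (5) becomes

$$\tau\le\kappa(h^9+24h^8).$$

For $t\ge\kappa$, the count (6) becomes

$$Q(t)=\sum_{2\le h'\le(t/\kappa)^{1/8}+1}16Kh'^4\big(h'^2\log(Kh')+3\big)=\mathcal O\big(\kappa(t/\kappa)^{8/9}\big).$$

The last step of that proof, applied to $t/\kappa$, shows that cohort $h$ finishes within $\kappa(h^9+\mathcal O(h^8))$ calls.

The proof of Lemma 2, applied to $T/\kappa$, now gives a finished cohort whose grid contains the required range. Both its grid ratio and $T/n$ are $1+\mathcal O((\kappa/T)^{1/9})$. Rounding the parameters of geometry $i$ up to this grid completes the proof as in Sections 6.1 and 6.2. ∎
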